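\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem*{theorem*}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\md}{\mathrm{d}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\mQ}{\mathbb{Q}}
\newcommand{\Ti}{\mathcal{T}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\AW}{\mathcal{AW}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Hel}{\mathrm{Hel}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\hh}{\mathfrak{h}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

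\title{Dynamic data generation by score-based diffusion models:\\ sharp adapted Wasserstein error bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Aghapour, Bayraktar and Yuan generate a time series of length $T$ with a conditional diffusion model. They bound the squared adapted Wasserstein error $\AW_2^2$ by the power $2^{-(T-1)}$ of the score-matching error $\eps$. We show that the correct order is $T^2\eps$, with constants independent of the early-stopping time. Our bound needs no regularity of the true or learned score in the history, and only four moments of the data. More precisely, if the data amplify one-step perturbations by a factor at most $\Lambda$, the worst-case contribution of the score error for bounded data is
\[
T\min\{1,\ (\Lambda^2\wedge T)\eps+T\eps^2\}
\]
up to numerical constants. If the conditional laws also satisfy a Poincar\'e inequality and $\Lambda^2\le T$, it is $T\min\{1,T\eps^2\}$. We further show that the exponential factor in the early-stopping error is unavoidable, and that a discretized sampler nevertheless needs only polynomially many network evaluations.
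\end{abstract}

\noindent\textbf{Subject Classification:} simulation: generative models; probability: stochastic processes.

\section{Introduction}

A scenario generator for multiperiod decisions has to reproduce the conditional laws of the data as well as their joint law. The adapted Wasserstein distance $\AW_2$ measures this kind of accuracy \citep{PP,BBLZ}. \citet{ABY}, henceforth ABY, study a diffusion sampler that produces a path one coordinate at a time, and show that its $\AW_2$ error controls the loss in dynamic mean-variance portfolio selection. For the data law $\mP$ and the generated law $\mQ$, their main result (Theorem 3.2) is
\begin{equation}\label{old}
\AW_2^2(\mP,\mQ)\le (K')^T\tau_0+C_{\tau_0}T^2D^2\Ti\Big[(De^{-\Ti})^{a_T}+e^{-c'a_T\sqrt D}+(D\Ti^{1/2}\eps_{\rm score})^{a_T}\Big],
\end{equation}
with $a_T=2^{-(T-1)}$. Here $\tau_0$ is the early-stopping time, $\Ti$ the diffusion horizon, $\eps_{\rm score}$ the score error and $D$ a dissipativity constant of the network.

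For the horizon $T=12$ used in their portfolio experiments, $a_T=1/2048$. In addition, the dependence of $C_{\tau_0}$ on $\tau_0$ is not quantified, and both the true and the learned score must be Lipschitz in the history. ABY ask in their conclusion whether regularity of the true score in the history can be dropped, and what the optimal rates are. This paper answers both questions.

\subsection{Main results and contributions}

Let $\eps^2$ be the squared score error, integrated over diffusive time and averaged over the $T$ stages. Under the hypothesis of ABY, $\eps^2\le\Ti\eps_{\rm score}^2$.

\begin{theorem*}[Theorem \ref{main} and Corollary \ref{cor} in the main text]
Under the hypotheses of \eqref{old}, with $K$ the Lipschitz constant of the data kernels,
\[
\AW_2^2(\mP,\mQ)\le CT^3(1+K^2)^T\tau_0+CT^2\big(\eps+e^{-\Ti}\big),
\]
where $C$ is independent of $\tau_0,\Ti,\eps,D$ and $T$. No Lipschitz or growth constant of a score is used, and fourth moments replace exponential moments. If the output of each stage is truncated, dissipativity is not needed either.
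\end{theorem*}

Better bounds hold for data that forget perturbations. We measure this by a stability constant $\Lambda\ge1$ of $\mP$ alone, defined in \eqref{Lambda}. It stays bounded as $T$ grows for contractive Markov chains and stable autoregressions. Table \ref{tab} lists the resulting orders, all of which are attained.

\begin{theorem*}[Theorem \ref{sharp} in the main text]
For bounded data with Lipschitz kernels and stability constant at most $\Lambda$, the worst-case value of $\AW_2^2(\mP,\mQ)$ as $\tau_0\to0$ and $\Ti\to\infty$ has exact order $T\min\{1,(\Lambda^2\wedge T)\eps+T\eps^2\}$. For Poincar\'e kernels and $\Lambda^2\le T$, it has exact order $T\min\{1,T\eps^2\}$.
\end{theorem*}

\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\toprule
Assumption on the data & Bound \eqref{old} & This paper\\
\midrule
Lipschitz kernels & $C_{\tau_0}D^2T^2\eps^{a_T}$ & $T^2\eps$\\
\quad and bounded $\Lambda$ & same & $T\eps+T^2\eps^2$\\
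\quad and a Poincar\'e inequality & same & $T^2\eps^2$\\
\bottomrule
\end{tabular}
\caption{Contribution of the score error to $\AW_2^2$. Tail factors in the $\eps^2$ terms are omitted; they are logarithmic for the truncated sampler and data with exponential moments.}\label{tab}
\end{table}

The difficulty is that scores are trained along data histories but evaluated along generated ones. ABY pass from one to the other by Lipschitz continuity and lose a square root in each period. We change measure instead, and stop when the likelihood ratio of the generated history first exceeds $4$. Before that time, the training error controls the sampling error, and only the dynamics of the data propagate it. The stopping time occurs with probability $O(T\eps^2)$, which accounts for the term $T^2\eps^2$.

\subsection{Related work}

\paragraph{Diffusion models for dynamic data.}
\citet{Huang} bound the error of autoregressive diffusion models in relative entropy, and \citet{Cao} give statistical guarantees in total variation. Both use chain rules. To our knowledge, the estimates of ABY are the only earlier $\AW_2$ bounds for these samplers. Their Proposition 3.4 avoids the exponent $a_T$ by assuming that the data kernels and the \emph{learned} kernels are Markovian contractions. Our one-stage estimates use the Girsanov argument of \citet{Chen} and the denoiser martingale underlying \citet{Benton}. A small score error alone does not control the tails of a sampler \citep{Zhou}, which is why we use dissipativity or truncation.

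\paragraph{Adapted transport inequalities.}
Stepwise maximal couplings were used by \citet{EP} and \citet{AHP} to compare adapted and ordinary total variation. \citet{BZ} prove a sharp adapted Pinsker inequality. Together with the chain rule, it gives the order $T^2\eps$ when both laws have bounded support. The weighted version of \citet[Corollary 8]{Park} bounds $\AW_2^2$ if the reference law integrates $e^{\alpha|x|^4}$, which fails for Gaussian tails. Part (1) of our Theorem \ref{main} uses the same coupling and extends this order to fourth moments, without logarithmic loss. Parts (2) and (3) need a different coupling, under which the paths recover from a disagreement.

Stagewise optimal couplings for contractive kernels are classical \citep{DGW}. \citet{Wang} uses conditional Poincar\'e inequalities to compare laws with positive densities in adapted distance. Truncating a density in order to apply a Poincar\'e inequality appears in \citet{CG}.

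\paragraph{Compounding errors.}
Lemma \ref{stop} is a stopped form of the subadditivity of the squared Hellinger distance \citep{Jayram,Foster}. One of our lower bounds uses the absorbing-state mechanism of \citet{RB}. The other combines the biased coins of \citet{BZ} with an error-correcting code.

\subsection{Organization of the paper}

Section \ref{sec:sampler} describes the sampler and its one-stage error. Sections \ref{sec:main} and \ref{sec:lower} state the upper and lower bounds, and Section \ref{sec:end} concludes. The longer proofs are in the appendices.

\subsection{Frequently used notation}

Paths are $x=x^{1:T}\in\mR^{dT}$ with the Euclidean norm, and $x^{<t}=x^{1:t-1}$ is empty for $t=1$. For a path law $\nu$, the kernel $\nu_{x^{<t}}$ is the conditional law of the $t$-th coordinate. A coupling $(X,Y)$ of $\mu$ and $\nu$ is bicausal exactly when, given $(X^{<t},Y^{<t})$, the pair $(X^t,Y^t)$ couples $\mu_{X^{<t}}$ and $\nu_{Y^{<t}}$ for every $t$ \citep[Proposition 5.1]{BBLZ}. The metric $\AW_2(\mu,\nu)$ is the infimum of $\|X-Y\|_2$ over such couplings, where $\|\cdot\|_p$ is the $L^p$ norm. We write $\W_2$ for the ordinary Wasserstein distance and
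\[
\Hel^2(\alpha,\beta)=\int\big(\sqrt{\md\alpha}-\sqrt{\md\beta}\big)^2\le\min\Big\{\KL(\alpha|\beta),\ \int|\md\alpha-\md\beta|\Big\}.
\]

Throughout, $0<\tau_0\le1/2$, $\Ti\ge1$, $h_1(\tau)=e^{-\tau}$, $h_2(\tau)=1-e^{-2\tau}$ and $\lambda=h_1^2/h_2$. For $X\sim\mP$ and an independent standard Gaussian $Z$, the noisy path $H=h_1(\tau_0)X+\sqrt{h_2(\tau_0)}Z$ has law $\mP^{\tau_0}$. We always assume
\[
M:=\max_t\|X^t\|_4+\sqrt{d+1}<\infty .
\]
Then
\begin{equation}\label{mom}
\|H^t\|_4\le M,\qquad \mE|X^t|^2+d\le M^2,\qquad \mE|H^t-X^t|^2\le2M^2\tau_0 .
\end{equation}
Constants $C$, and those implied by $\gtrsim$ and $\asymp$, are numerical unless stated otherwise.

\section{Dynamic data generation via diffusion models}\label{sec:sampler}

\subsection{Conditional score matching}

Let $\md X^t_\tau=-X^t_\tau\md\tau+\sqrt2\,\md B_\tau$ with $X^t_0=X^t$ and $B$ independent of $(X,Z)$. Let $p_t(\tau,\cdot|h)$ be the density of $X^t_\tau$ given $H^{<t}=h$. The error of a network $s^t_\theta$ is
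\[
e_t(\tau)=\big\|s^t_\theta(\tau,H^{<t},X^t_\tau)-\nabla_x\log p_t(\tau,X^t_\tau|H^{<t})\big\|_2 .
\]

\begin{assumption}[\bf Score error]\label{A1}
$\displaystyle\frac1T\sum_{t=1}^T\int_{\tau_0}^\Ti e_t(\tau)^2\md\tau\le\eps^2$.
\end{assumption}

ABY assume $e_t(\tau)\le\eps_{\rm score}$ for all $t$ and $\tau$. This implies Assumption \ref{A1} with $\eps^2=\Ti\eps_{\rm score}^2$.

\subsection{Adaptive sampling algorithm}

Given $Y^{<t}$, the sampler of ABY uses fresh noise to solve
\begin{equation}\label{sde}
\md\bar Y_\tau=\big[\bar Y_\tau+2s^t_\theta(\Ti-\tau,Y^{<t},\bar Y_\tau)\big]\md\tau+\sqrt2\,\md\bar B_\tau,\qquad\bar Y_0\sim\N(0,I),
\end{equation}
and sets $Y^t=\bar Y_{\Ti-\tau_0}$. The law of $Y$ is $\mQ$. So that this is well defined, we take $s_\theta$ Borel and, for each history, locally bounded and locally Lipschitz in $x$ uniformly in $\tau$, with \eqref{sde} non-explosive. These conditions are qualitative and contribute no constant. We also consider two variants.

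\paragraph{Discretization.}
Let $\ell=\log(\lambda(\tau_0)/\lambda(\Ti))$, so that $1\le\ell\le2\Ti+\log(1/\tau_0)$. For an integer $N\ge\ell$, put $u=e^{\ell/N}-1$ and define $\Ti=\sigma_0>\dots>\sigma_N=\tau_0$ by $\lambda(\sigma_{k+1})=(1+u)\lambda(\sigma_k)$. At noise level $\sigma_k$, evaluate the denoiser $\hat m_k=(x+h_2s^t_\theta)/h_1$ at the current state. On $[\sigma_{k+1},\sigma_k]$, use the score $(h_1(\tau)\hat m_k-x)/h_2(\tau)$. Each step is then an explicit Gaussian update. The relevant score error is
\[
\eps_N^2=\frac{u}{2T}\sum_{t=1}^T\sum_{k=0}^{N-1}h_2(\sigma_k)e_t(\sigma_k)^2 ,
\]
which is at most $\ell$ times the average excess noise-prediction loss.

\paragraph{Truncation at $R$.}
If a stage returns a point with norm larger than $R$, replace it by an independent uniform point of the ball of radius $R$ before proceeding.

\medskip
Our bounds depend on the sampler only through its one-stage error and its tails. The one-stage error is any number $\eta$ such that
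\begin{equation}\label{eta}
\frac1T\sum_{t=1}^T\mE\,\Hel^2\big(\mP^{\tau_0}_{H^{<t}},\mQ_{H^{<t}}\big)\le\eta^2 .
\end{equation}
For the tails, put
\[
\omega_\nu(R)=\frac1T\sum_{t=1}^T\int(|x^t|^2-R^2)_+\,\nu(\md x),\qquad\omega=\omega_\mP+\omega_{\mP^{\tau_0}}+\omega_\mQ .
\]

\begin{proposition}\label{onestage}
The kernels of all these samplers have Lebesgue densities. Moreover:
\begin{enumerate}
\item[(1)] Under Assumption \ref{A1}, the sampler \eqref{sde} satisfies \eqref{eta} with $\eta^2=\eps^2+M^2e^{-2\Ti}$.
\item[(2)] The discretized sampler satisfies \eqref{eta} with $\eta^2=\eps_N^2+M^2e^{-2\Ti}+3d\ell^2/N$.
\item[(3)] Truncating either sampler at $R$ gives $\omega_\mQ(R)=0$ and replaces $\eta^2$ by $2\eta^2+4\max_t\Pr(|H^t|>R)$.
\item[(4)] Suppose that, for some $\delta\in(0,1]$ and $D\ge0$, the network satisfies the dissipativity condition of ABY:
\begin{equation}\label{diss}
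2x\cdot s^t_\theta(\tau,h,x)\le-(1+\delta)|x|^2+D\quad\text{for all }t,\tau,h,x .
\end{equation}
Then the sampler \eqref{sde} has $\omega_\mQ(R)\le(8/\delta)e^{D+d-\delta R^2/4}$.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix \ref{app:one}.
\end{proof}

\section{Main results}\label{sec:main}

To compare with the clean law $\mP$, we keep one of the four conditions that ABY place on the data.

\begin{assumption}[\bf Lipschitz kernels]\label{A2}
For a fixed version of the kernels and all $t,x,y$,
\[
\W_2(\mP_{x^{<t}},\mP_{y^{<t}})\le K|x^{<t}-y^{<t}| .
\]
\end{assumption}

Let $L\ge0$ and $\Lambda\ge1$ be the smallest constants such that
\begin{align}
\sum_{t=1}^T\W_2^2(\mP_{x^{<t}},\mP_{y^{<t}})&\le L^2|x-y|^2,\label{L}\\
\AW_2^2(\mP,\nu)&\le\Lambda^2\sum_{t=1}^T\mE_{Y\sim\nu}\W_2^2(\mP_{Y^{<t}},\nu_{Y^{<t}})\label{Lambda}
\end{align}
for all paths $x,y$ and all path laws $\nu$ with finite second moment. We call $\Lambda$ the \emph{stability constant} of $\mP$.

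\begin{proposition}\label{stab}
Let Assumption \ref{A2} hold.
\begin{enumerate}
\item[(1)] We have $L^2\le K^2T$ and $\Lambda^2\le T(1+K^2)^{T-1}$.
\item[(2)] If $L<1$, then $\Lambda\le1/(1-L)$. Markov kernels that are $\kappa$-Lipschitz in the last state have $L\le\kappa$.
\item[(3)] If $X^t=\sum_{s<t}\Phi_{ts}X^s+\xi^t$ with independent $\xi^t$, then the natural kernels satisfy $L\le\|\Phi\|_{\rm op}$ and $\Lambda\le\|(I-\Phi)^{-1}\|_{\rm op}$.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix \ref{app:ass}.
\end{proof}

The next condition is needed only for the fastest rate.

\begin{assumption}[\bf Poincar\'e kernels]\label{A3}
Every kernel $\alpha=\mP_{x^{<t}}$ satisfies $\Var_\alpha(g)\le C_P\int|\nabla g|^2\md\alpha$ for all smooth Lipschitz $g$.
\end{assumption}

No density is required. For example, Assumptions \ref{A2} and \ref{A3} hold for $X^t=F_t(X^{<t})+\Sigma_t(X^{<t})\xi^t$ with independent standard Gaussian $\xi^t$, Lipschitz $F_t$, and bounded Lipschitz $\Sigma_t$, which may be singular. This includes the low-rank market in Example 1 of ABY.

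\begin{theorem}\label{main}
Let $\mQ$ be any path law whose kernels have densities and satisfy \eqref{eta}, and let $R\ge1$.
\begin{enumerate}
\item[(1)] With no further assumption,
\begin{equation}\label{b1}
\AW_2^2(\mP^{\tau_0},\mQ)\le20M^2T^2\eta+16R^2T^2\eta^2+2T\omega_\mQ(R).
\end{equation}
\item[(2)] Under Assumption \ref{A2},
\begin{align}
\AW_2^2(\mP,\mP^{\tau_0})&\le2\Lambda^2(1+L)^2M^2T\tau_0,\label{b0}\\
\AW_2^2(\mP,\mQ)&\le C\Lambda^2T\big[(1+L)^2M^2\tau_0+M^2\eta+R^2\eta^2+\omega(R)\big]+32R^2T^2\eta^2.\label{b2}
\end{align}
\item[(3)] Under Assumptions \ref{A2} and \ref{A3}, the term $M^2\eta$ in \eqref{b2} may be replaced by $C_P\eta^2$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{app:main}.
\end{proof}

\begin{corollary}\label{cor}
Let Assumptions \ref{A1} and \ref{A2} hold, and suppose $\eta_0^2:=\eps^2+e^{-2\Ti}\le2$.
\begin{enumerate}
\item[(1)] Under \eqref{diss}, the sampler \eqref{sde} satisfies, with $C'$ depending only on $M$ and $\delta$,
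\[
\AW_2^2(\mP,\mQ)\le8M^2T^3(1+K^2)^T\tau_0+C'T^2\eta_0(1+D\eta_0).
\]
\item[(2)] For any network, the sampler truncated at $R=(M/\eta_0)^{1/2}$ satisfies
\[
\AW_2^2(\mP,\mQ)\le8M^2T^3(1+K^2)^T\tau_0+CM^3T^2\eta_0 .
\]
\item[(3)] If \eqref{diss} holds and $\max_t\mE e^{c|X^t|}\le K_0$, then
\[
\AW_2^2(\mP,\mQ)\le C'T\Big[\Lambda^2(1+L)^2\tau_0+\Lambda^2\eta_0+(\Lambda^2+T)\eta_0^2\big(D+\log^2(e+1/\eta_0)\big)\Big],
\]
with $C'$ depending only on $M,\delta,c,K_0$. Under Assumption \ref{A3}, the term $\Lambda^2\eta_0$ can be deleted, and $C'$ then depends also on $C_P$. For any network, the same bounds hold with $D=0$ after truncation at a suitable multiple of $\log(e+1/\eta_0)$.
\end{enumerate}
\end{corollary}

\begin{proof}
By \eqref{b0} and Proposition \ref{stab}(1), $2\AW_2^2(\mP,\mP^{\tau_0})\le8M^2T^3(1+K^2)^T\tau_0$. For (1) and (2) we combine this with \eqref{b1} and Proposition \ref{onestage}. In (1), take $\eta=M\eta_0$ and $R^2=(4/\delta)(D+d+\log(1+1/\eta_0))$. Then $\omega_\mQ(R)\le8\eta_0/\delta$ and $\eta_0^2\log(1+1/\eta_0)\le\eta_0$. In (2), Markov's inequality allows $\eta^2=2M^2\eta_0^2+4M^4/R^4=6M^2\eta_0^2$.

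In (3), the quantities $\Pr(|H^t|>R)$, $\omega_\mP(R)$ and $\omega_{\mP^{\tau_0}}(R)$ are at most $C'e^{-cR/2}$. Take $R^2$ to be a large multiple of $D+\log^2(e+1/\eta_0)$, so that $\eta^2+\omega(R)\le C'\eta_0^2$, and apply Theorem \ref{main}(2) and (3).
\end{proof}

\begin{remark}\leavevmode
\begin{enumerate}
\item[(1)] (Comparison with \eqref{old}) ABY assume $D>1$, $De^{-\Ti}<1$ and $D\Ti^{1/2}\eps_{\rm score}<1$. These give $\eta_0\le D\eta_0\le\sqrt2$, so Corollary \ref{cor}(1) yields the first theorem of the introduction, for the same sampler.

\item[(2)] (Polynomial complexity) Fix $M$ and $K$, and let $\Delta<1$. To certify $\AW_2^2\le\Delta$, the bound \eqref{old} needs $\eps_{\rm score}\le\Delta^{2^{T-1}}$. By Proposition \ref{onestage}(2), the proof of Corollary \ref{cor}(2) also applies to the discretized sampler, with $\eps^2$ replaced by $\eps_N^2+3d\ell^2/N$. It therefore suffices to have $\eps_N$ of order $\Delta/T^2$, $\ell$ of order $T+\log(1/\Delta)$, and $N$ of order $T^4\ell^2/\Delta^2$ evaluations per stage.

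\item[(3)] (Arbitrary data) Gaussian smoothing converges in $\AW_2$ for every law with finite second moment \citep[Section 3.2]{BLPW}. Hence \eqref{b1} gives convergence without Assumption \ref{A2}.
\end{enumerate}
\end{remark}

\section{Optimality of the error bounds}\label{sec:lower}

Let $d=1$ and $\Lambda_0\ge1$. Let $\mathcal C(T,\Lambda_0)$ be the set of laws on $[-1,1]^T$ that satisfy Assumption \ref{A2} with $K=1$ and have $\Lambda\le\Lambda_0$. Let $\mathcal C_P(T,\Lambda_0)$ be the subset that also satisfies Assumption \ref{A3} with $C_P=1$. For either class, define
\[
\mathcal E(\mathcal C,\eps)=\limsup_{\tau_0\to0}\ \limsup_{\Ti\to\infty}\ \sup_{\mP\in\mathcal C}\ \sup_{s_\theta}\ \AW_2^2(\mP,\mQ).
\]
Here $s_\theta$ ranges over the networks satisfying Assumption \ref{A1}, and $\mQ$ is the law of the sampler \eqref{sde} truncated at $R=2$.

\begin{theorem}\label{sharp}
For all $T\ge1$, $\Lambda_0\ge1$ and $\eps>0$,
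\[
\mathcal E\big(\mathcal C(T,\Lambda_0),\eps\big)\asymp T\min\big\{1,\ (\Lambda_0^2\wedge T)\eps+T\eps^2\big\}.
\]
If $\Lambda_0^2\le T$, then
\[
\mathcal E\big(\mathcal C_P(T,\Lambda_0),\eps\big)\asymp T\min\{1,\ T\eps^2\}.
\]
The lower bounds also hold without truncation, for networks satisfying \eqref{diss} with $\delta=1/2$ and $D=2/h_2(\tau_0)$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:lower}.
\end{proof}

\begin{remark}\label{rem:lower}\leavevmode
\begin{enumerate}
\item[(1)] (The first-order term) The proof gives two laws in $\mathcal C(T,\Lambda_0)$ at squared distance $\gtrsim T\min\{1,(\Lambda_0^2\wedge T)\eps\}$, and a single network that is $\eps$-accurate for both. So no generator built from the network alone can avoid this term. For small $\tau_0$, this network also satisfies the pointwise hypothesis of ABY with $\eps_{\rm score}=C\eps$.
\item[(2)] (The second-order term) The term $T^2\eps^2$ occurs even for deterministic data. For this sampler, a bound that is linear in $T$ for all horizons and vanishes with $\eps$, as in Proposition 3.4 of ABY, therefore requires an additional hypothesis on the learned model.
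\end{enumerate}
\end{remark}

The exponential factor in the early-stopping error is also necessary.

\begin{proposition}\label{expo}
Let $d=1$, $T\ge2$ and $K\ge1$. Let $X^1\sim\N(0,K^{-2(T-1)})$ and $X^{t+1}=KX^t$. Then Assumptions \ref{A2} and \ref{A3} hold, $M\le3$, and
\[
\AW_2^2(\mP,\mP^{\tau_0})\ge\frac1{2e}\min\{1,K^{2(T-1)}\tau_0\}.
\]
\end{proposition}
\begin{proof}
See Appendix \ref{app:lower}.
\end{proof}

With exact scores, the sampler of Corollary \ref{cor}(2) converges to $\mP^{\tau_0}$ as $\Ti\to\infty$, by \eqref{b1}. It therefore inherits this lower bound.

\section{Concluding remarks}\label{sec:end}

The worst-case effect of score error on the adaptive sampler is polynomial in the horizon, and is governed by the stability of the data. The bounds above can replace \eqref{old} wherever an $\AW_2$ guarantee is used, including in the portfolio estimates of ABY. Our optimality statements concern bounded scalar data and constants uniform in $\tau_0$. We have not determined the sharp dependence on $d$, the logarithmic factors for unbounded data, or the Poincar\'e rate when $\Lambda^2>T$.

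\appendix

\section{Discussion of assumptions}\label{app:ass}

\begin{proof}[Proof of Proposition \ref{stab}]
The bounds on $L$ follow directly from \eqref{L}. Fix $\nu$, let $\delta_t=\|\W_2(\mP_{Y^{<t}},\nu_{Y^{<t}})\|_2$ for $Y\sim\nu$, and write $|\delta|^2=\sum_t\delta_t^2$. At each stage, couple $\mP_{X^{<t}}$ and $\nu_{Y^{<t}}$ optimally. This can be done measurably \citep[Corollary 5.22]{Villani}. The coupling is bicausal, and
\begin{equation}\label{rec}
\|X^t-Y^t\|_2\le\|\W_2(\mP_{X^{<t}},\mP_{Y^{<t}})\|_2+\delta_t .
\end{equation}
Put $A_t=\|X^{1:t}-Y^{1:t}\|_2<\infty$. Then
\[
A_t\le\big(A_{t-1}^2+(KA_{t-1}+\delta_t)^2\big)^{1/2}\le\sqrt{1+K^2}\,A_{t-1}+\delta_t .
\]
Hence $A_T\le(1+K^2)^{(T-1)/2}\sqrt T|\delta|$, which proves (1). Taking the Euclidean norm over $t$ in \eqref{rec} gives $A_T\le LA_T+|\delta|$, which proves (2). For (3), couple $\xi^t$ optimally with $Y^t-\sum_{s<t}\Phi_{ts}Y^s$, given the past. This is bicausal and gives $\|(I-\Phi)(X-Y)\|_2=|\delta|$.
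\end{proof}

\section{Proof of Proposition \ref{onestage}}\label{app:one}

Consider two non-explosive SDEs with noise $\sqrt2\,\md B$ and with locally bounded, locally Lipschitz drifts $b,b'$. Their path laws $P,P'$ satisfy
\begin{equation}\label{gir}
\KL(P|P')\le\KL(P_0|P'_0)+\frac14\mE_P\int|b-b'|^2\md\tau .
\end{equation}
Indeed, Girsanov's theorem applies to the paths stopped on leaving a ball. Letting the radius tend to infinity and using lower semicontinuity of $\KL$ gives \eqref{gir}. The same localization, against Brownian motion, shows that the terminal law of \eqref{sde} has a density. The last discretized step is a nondegenerate Gaussian, and truncation preserves absolute continuity.

(1) Given $H^{<t}=h$, the reversal of $(X^t_\tau)_{\tau_0\le\tau\le\Ti}$ solves the equation in \eqref{sde} with the true score \citep{HP}. It starts from $p_t(\Ti,\cdot|h)$ and ends with law $\mP^{\tau_0}_h$. By \eqref{gir},
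\[
\mE\,\KL(\mP^{\tau_0}_{H^{<t}}|\mQ_{H^{<t}})\le\mE\,\KL\big(p_t(\Ti,\cdot|H^{<t})\,\big|\,\N(0,I)\big)+\int_{\tau_0}^\Ti e_t(\tau)^2\md\tau .
\]
By convexity, the first term on the right is at most
\[
\tfrac12e^{-2\Ti}\mE|X^t|^2-\tfrac d2\big(e^{-2\Ti}+\log(1-e^{-2\Ti})\big)\le M^2e^{-2\Ti}.
\]
Now average over $t$ and use $\Hel^2\le\KL$.

(2) Let $m_\tau=\mE[X^t|H^{<t},X^t_\tau]$, so that the true score is $(h_1m_\tau-X^t_\tau)/h_2$. Put $\lambda_k=\lambda(\sigma_k)$ and $v_k=\mE|X^t-m_{\sigma_k}|^2$. Comparison with the estimator $X^t_\tau/h_1(\tau)$ gives $\lambda_kv_k\le d$. By the Markov property, $m_\tau$ is a martingale as $\tau$ decreases. Hence, along the true process and for $\tau\in[\sigma_{k+1},\sigma_k]$,
\[
\mE|\hat m_k-m_\tau|^2\le\mE|\hat m_k-m_{\sigma_k}|^2+v_k-v_{k+1}.
\]
Apply \eqref{gir} on each grid interval, conditionally on its starting point, and add the results by the chain rule. Since $(h_1/h_2)^2=-\lambda'/2$, interval $k$ contributes at most
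\[
\frac{u\lambda_k}2\Big(\mE|\hat m_k-m_{\sigma_k}|^2+v_k-v_{k+1}\Big)=\frac u2h_2(\sigma_k)e_t(\sigma_k)^2+\frac u2\lambda_k(v_k-v_{k+1}).
\]
Summation by parts gives
\[
\sum_{k=0}^{N-1}\lambda_k(v_k-v_{k+1})\le\lambda_0v_0+\sum_{k=1}^{N-1}(\lambda_k-\lambda_{k-1})v_k\le d(1+Nu).
\]
Finally, $u\le2\ell/N$ and $\ell\ge1$ imply $ud(1+Nu)/2\le3d\ell^2/N$. The initialization error is as in (1).

(3) Let $\mathsf K$ be the Markov kernel that performs the truncation. By the triangle and data processing inequalities, $\Hel(\alpha,\mathsf K\beta)\le\Hel(\alpha,\mathsf K\alpha)+\Hel(\alpha,\beta)$. Moreover $\Hel^2(\alpha,\mathsf K\alpha)\le2\alpha(|z|>R)$. Square and average.

(4) Put $a=\delta/4$, $A=D+d$ and $V(x)=e^{a|x|^2}$. By \eqref{diss}, the generator $\mathcal L$ of \eqref{sde} satisfies
\[
\mathcal LV\le a(2A-\delta|x|^2)V\le-2aAV+4aAe^A .
\]
Since $\mE V(\bar Y_0)\le2^{d/2}$, It\^o's formula with localization gives $\mE V(Y^t)\le2e^A$. The claim follows from $r_+\le e^{ar}/a$ with $r=|Y^t|^2-R^2$.\qed

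\section{Proof of Theorem \ref{main}}\label{app:main}

Write $\mu=\mP^{\tau_0}$ and $\nu=\mQ$. In proving the bounds on $\mQ$, we may assume $\omega_\mQ(R)<\infty$, so that $\nu$ has a finite second moment. Put
\[
\hh_t(y^{<t})=\Hel(\mu_{y^{<t}},\nu_{y^{<t}}),\qquad\eta_t^2=\mE_\mu\hh_t^2 .
\]
Then $\sum_t\eta_t^2\le T\eta^2$ and $\sum_t\eta_t\le T\eta$.

\subsection{Preliminary lemmas}

We use two published inequalities. For all probability measures on $\mR^d$ \citep[Theorem 6.15]{Villani},
\begin{equation}\label{wtv}
\W_2^2(\alpha,\beta)\le2\int|z|^2\,|\alpha-\beta|(\md z).
\end{equation}
If $\alpha$ has a smooth positive density and satisfies a Poincar\'e inequality with constant $C_*$, then for every probability density $g$ with respect to $\alpha$ \citep{Liu},
\begin{equation}\label{liu}
\W_2^2(g\alpha,\alpha)\le2C_*\Var_\alpha(g).
\end{equation}

The kernels of $\mu$ have positive densities. We can therefore choose a Borel version $r_t(y^{1:t})$ of $(\md\nu_{y^{<t}}/\md\mu_{y^{<t}})(y^t)$. The likelihood ratio $\rho_t=r_1\cdots r_t$, with $\rho_0=1$, is a $\mu$-martingale. Define
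\[
\zeta=\inf\{t\le T:\rho_t>4\},\qquad G_t=\{\zeta\ge t\}\quad(1\le t\le T+1),
\]
with $\inf\emptyset=\infty$. The sets $G_t$ decrease, and $G_t$ depends only on $y^{<t}$.

\begin{lemma}\label{stop}
For every function $g\ge0$ of $y^{<t}$, we have $\mE_\nu[g\ind_{G_t}]\le4\mE_\mu g$. Moreover, $\nu(\zeta\le T)\le8T\eta^2$.
\end{lemma}
\begin{proof}
The first claim holds because $\rho_{t-1}\le4$ on $G_t$. For the second, write
\[
\sqrt{\rho_{\zeta\wedge T}}=1+\sum_{t=1}^T\ind_{G_t}\sqrt{\rho_{t-1}}\,(\sqrt{r_t}-1).
\]
Since $\mE_\mu[\sqrt{r_t}\,|\,y^{<t}]=1-\hh_t^2/2$ and $\sqrt{\rho_{t-1}}\le2$ on $G_t$, we get $\mE_\mu\sqrt{\rho_{\zeta\wedge T}}\ge1-T\eta^2$. As $\mE_\mu\rho_{\zeta\wedge T}=1$, it follows that
\[
\mE_\mu(\sqrt{\rho_{\zeta\wedge T}}-1)^2\le2T\eta^2 .
\]
On $\{\zeta\le T\}$ we have $\rho_\zeta\le4(\sqrt{\rho_\zeta}-1)^2$. Hence $\nu(\zeta\le T)=\mE_\mu[\rho_\zeta\ind_{\zeta\le T}]\le8T\eta^2$.
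\end{proof}

The noisy kernels are mixtures, and need not inherit the stability or the Poincar\'e constant of the clean ones. We therefore work with their components. For $v\in\mR^{d(t-1)}$, let $\alpha_v$ be the law of $h_1(\tau_0)U+\sqrt{h_2(\tau_0)}\,\xi$, where $U\sim\mP_v$ and $\xi\sim\N(0,I)$ are independent. Let $\pi_y$ be the law of $X^{<t}$ given $H^{<t}=y$. Then $\mu_y=\int\alpha_v\,\pi_y(\md v)$. Set
\[
a_t(y)^2=\int\W_2^2(\mP_y,\alpha_v)\,\pi_y(\md v).
\]

\begin{lemma}\label{smooth}
Under Assumption \ref{A2}, $\W_2(\mP_y,\mu_y)\le a_t(y)$ and $\sum_t\mE_\mu a_t^2\le2(1+L)^2M^2T\tau_0$.
\end{lemma}
\begin{proof}
The first claim is the convexity of $\W_2^2$. Next, $\mE_\mu a_t^2=\mE\,\W_2^2(\mP_{H^{<t}},\alpha_{X^{<t}})$, and
\[
\W_2(\mP_{H^{<t}},\alpha_{X^{<t}})\le\W_2(\mP_{H^{<t}},\mP_{X^{<t}})+\mE\big[|H^t-X^t|^2\,\big|\,X^{<t}\big]^{1/2}.
\]
Minkowski's inequality and \eqref{L} give $(\sum_t\mE_\mu a_t^2)^{1/2}\le(1+L)\|H-X\|_2$. Now use \eqref{mom}.
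\end{proof}

\begin{lemma}\label{kernel}
Under Assumption \ref{A2}, for every history $y\in\mR^{d(t-1)}$,
\[
\W_2^2(\mP_y,\nu_y)\le C\Big(a_t(y)^2+\Gamma_t(y)+R^2\hh_t(y)^2+\int(|z|^2-R^2)_+\,(\mu_y+\nu_y)(\md z)\Big),
\]
where $\Gamma_t(y)=\hh_t(y)(\int|z|^4\md\mu_y)^{1/2}$. Under Assumption \ref{A3}, we may take $\Gamma_t=C_P\hh_t^2$ instead.
\end{lemma}
\begin{proof}
Write $r=r_t(y,\cdot)$, $\hh=\hh_t(y)$ and $a=a_t(y)$. For all $r\ge0$,
\[
(r-4)_+\le\tfrac43(\sqrt r-1)^2,\qquad\big((r\wedge4)-1\big)^2\le9(\sqrt r-1)^2 .
\]
Let $m=\int(r-4)_+\md\mu_y$, so that $m\le\min\{1,\frac43\hh^2\}$. Then $f=(r\wedge4)+m$ is a probability density with respect to $\mu_y$, and
\begin{equation}\label{chi}
f\le5,\qquad\int(f-1)^2\md\mu_y=\Var_{\mu_y}(r\wedge4)\le9\hh^2 .
\end{equation}
We have $\nu_y-f\mu_y=(r-4)_+\mu_y-m\mu_y$. Both measures on the right have mass $m$, and they are dominated by $\nu_y$ and $\mu_y$ respectively. By \eqref{wtv},
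\[
\W_2^2(\nu_y,f\mu_y)\le4R^2m+2\int(|z|^2-R^2)_+\,(\mu_y+\nu_y)(\md z).
\]
It remains to bound $\W_2^2(f\mu_y,\mP_y)$. By \eqref{wtv}, \eqref{chi} and Cauchy--Schwarz, $\W_2^2(f\mu_y,\mu_y)\le6\hh(\int|z|^4\md\mu_y)^{1/2}$. Together with Lemma \ref{smooth}, this proves the first claim.

Now let Assumption \ref{A3} hold. Each $\alpha_v$ has a smooth positive density and, by tensorization, Poincar\'e constant at most $C_P+1$. Put $q(v)=\int f\md\alpha_v\le5$. Then $f\mu_y$ is the mixture of the laws $f\alpha_v/q(v)$ with weights $q(v)\pi_y(\md v)$. Convexity of $\W_2^2$, the triangle inequality through $\alpha_v$, and \eqref{liu} give
\[
\W_2^2(f\mu_y,\mP_y)\le4(C_P+1)\int_{\{q>0\}}\frac{\Var_{\alpha_v}(f)}{q(v)}\,\pi_y(\md v)+10a^2 .
\]
The integrand is at most $20\int(f-1)^2\md\alpha_v$. This is clear when $q(v)\ge1/2$. When $q(v)<1/2$, we use $f^2\le5f$ and Jensen's inequality:
\[
\frac{\Var_{\alpha_v}(f)}{q(v)}\le5\le20(1-q(v))^2\le20\int(f-1)^2\md\alpha_v .
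\]
By \eqref{chi}, $\W_2^2(f\mu_y,\mP_y)\le720(C_P+1)\hh^2+10a^2$. Since $R\ge1$, the second claim follows.
\end{proof}

\subsection{The proof}

\begin{proof}[Proof of part (1)]
Couple the kernels of $\mu$ and $\nu$ maximally while the histories agree, and independently afterwards. This coupling is bicausal. On the event that the two paths coincide, their common law is the sub-probability measure
\[
w\mu=w'\nu,\qquad w=\prod_t(1\wedge r_t),\quad w'=\prod_t(1\wedge r_t^{-1}).
\]
Therefore
\begin{equation}\label{maxc}
\AW_2^2(\mu,\nu)\le2\sum_{s=1}^T\Big(\mE_\mu[|y^s|^2(1-w)]+\mE_\nu[|y^s|^2(1-w')]\Big).
\end{equation}
We have $1-w\le\sum_t(1-r_t)_+\le2\sum_t|1-\sqrt{r_t}|$. By Cauchy--Schwarz and \eqref{mom},
\[
\mE_\mu[|y^s|^2(1-w)]\le2M^2\sum_t\eta_t\le2M^2T\eta .
\]
Likewise, $1-w'\le2\sum_t|1-r_t^{-1/2}|$ holds $\nu$-almost surely. Lemma \ref{stop} gives
\[
\mE_\nu[\ind_{G_t}(1-r_t^{-1/2})^2]\le\mE_\nu[\ind_{G_t}\hh_t^2]\le4\eta_t^2,\qquad\mE_\nu[\ind_{G_{T+1}}|y^s|^4]\le4M^4 .
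\]
Since $G_{T+1}\subset G_t$, Cauchy--Schwarz yields $\mE_\nu[\ind_{G_{T+1}}|y^s|^2(1-w')]\le8M^2T\eta$. On the complement of $G_{T+1}$,
\[
\mE_\nu[\ind_{\zeta\le T}|y^s|^2]\le8R^2T\eta^2+\mE_\nu(|y^s|^2-R^2)_+ .
\]
Substituting these three estimates into \eqref{maxc} proves \eqref{b1}.
\end{proof}

\begin{proof}[Proof of parts (2) and (3)]
Inequality \eqref{b0} follows from Lemma \ref{smooth} and \eqref{Lambda} applied to $\mu$.

Let $\tilde\nu$ be the law whose stage-$t$ kernel is $\nu_{y^{<t}}$ on $G_t$ and $\mP_{y^{<t}}$ off $G_t$. It follows the sampler up to time $\zeta$ and the data dynamics afterwards. By induction, the laws of $y^{1:t}$ under $\tilde\nu$ and $\nu$ agree on $G_t$. By Assumption \ref{A2}, the second moment of $\mP_y$ grows at most quadratically in $y$, so $\tilde\nu$ has a finite second moment. Hence \eqref{Lambda} gives
\[
\AW_2^2(\mP,\tilde\nu)\le\Lambda^2\sum_t\mE_\nu\big[\ind_{G_t}\W_2^2(\mP_{y^{<t}},\nu_{y^{<t}})\big].
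\]
Insert Lemma \ref{kernel}. Integrate the tail term of $\nu_y$ directly under $\nu$, and pass to $\mu$ in all other terms by Lemma \ref{stop}. Cauchy--Schwarz gives $\mE_\mu\Gamma_t\le M^2\eta_t$. With Lemma \ref{smooth}, we obtain
\begin{equation}\label{splice}
\AW_2^2(\mP,\tilde\nu)\le C\Lambda^2T\big[(1+L)^2M^2\tau_0+M^2\eta+R^2\eta^2+\omega(R)\big].
\end{equation}
Under Assumption \ref{A3}, we have $\mE_\mu\Gamma_t=C_P\eta_t^2$ instead, so $C_P\eta^2$ replaces $M^2\eta$.

To return to $\nu$, generate any bicausal coupling $(X,\tilde Y)$ of $\mP$ and $\tilde\nu$ stage by stage. If $\tilde Y^{<t}\in G_t$, set $Y^t=\tilde Y^t$. Otherwise draw $Y^t$ from $\nu_{Y^{<t}}$ with independent randomness. The paths $Y$ and $\tilde Y$ agree up to and including time $\zeta$, and so have the same value of $\zeta$. Given the past of all three processes, $X^t$ has law $\mP_{X^{<t}}$ and $Y^t$ has law $\nu_{Y^{<t}}$. Thus $(X,Y)$ is a bicausal coupling of $\mP$ and $\nu$. By Lemma \ref{stop},
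\begin{align*}
\mE|X-Y|^2&\le\mE|X-\tilde Y|^2+2\sum_t\mE\big[(|X^t|^2+|Y^t|^2)\ind_{\zeta(Y)\le T}\big]\\
&\le\mE|X-\tilde Y|^2+32R^2T^2\eta^2+2T\omega(R).
\end{align*}
Take the infimum over $(X,\tilde Y)$, and use \eqref{splice} and $\Lambda\ge1$.
\end{proof}

\section{Proof of results in Section \ref{sec:lower}}\label{app:lower}

\begin{lemma}\label{two}
Let $\mP$ and $\mP'$ be finitely supported laws on $[-1,1]^T$ with $\KL(\mP|\mP')\le T\eps^2$, and let $\mP'$ satisfy Assumption \ref{A2}. Take $s_\theta$ to be the exact noisy-history score of $\mP'$. Then Assumption \ref{A1} holds for the data law $\mP$, and \eqref{diss} holds with $\delta=1/2$ and $D=2/h_2(\tau_0)$. With or without truncation at $2$,
\[
\lim_{\tau_0\to0}\limsup_{\Ti\to\infty}\AW_2(\mP',\mQ)=0 .
\]
\end{lemma}
\begin{proof}
Given a history, $p_t$ and $p'_t$ are finite Gaussian mixtures evolving under the same Ornstein--Uhlenbeck flow. Integration by parts gives de Bruijn's identity $\partial_\tau\KL(p_t|p'_t)=-\int p_t|\nabla\log(p_t/p'_t)|^2$. By this identity, the chain rule and data processing,
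\[
\sum_t\int_{\tau_0}^\Ti e_t(\tau)^2\md\tau\le\sum_t\mE\,\KL\big(\mP^{\tau_0}_{H^{<t}}\,\big|\,(\mP')^{\tau_0}_{H^{<t}}\big)=\KL\big(\mP^{\tau_0}\,\big|\,(\mP')^{\tau_0}\big)\le T\eps^2 .
\]
The network is smooth and equals $(h_1m'-x)/h_2$ with $|m'|\le1$. Hence
\[
2xs_\theta\le(2|x|-2x^2)/h_2\le-\tfrac32x^2+2/h_2(\tau_0).
\]
Now regard $\mP'$ as the data law, for which the score error is zero. Without truncation, the limit follows from Corollary \ref{cor}(1). With truncation, Proposition \ref{onestage} gives $\eta\to0$, and the limit follows from \eqref{b1} and \eqref{b0}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}]
\emph{Upper bounds.} We always have $\AW_2^2\le9T$, so assume $\eps\le1$. On both classes, $M\le3$ and $L^2\le T$. Uniformly over the class, $\omega(2)\to0$, and Proposition \ref{onestage} allows $\eta^2=2\eps^2+o(1)$. In the limit, \eqref{b1} and \eqref{b0} give $CT^2\eps$, while \eqref{b2} gives $C(\Lambda_0^2T\eps+T^2\eps^2)$. On $\mathcal C_P$, Theorem \ref{main}(3) gives $C(\Lambda_0^2+T)T\eps^2$. These are the claimed bounds.

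For the lower bounds, Lemma \ref{two} shows that $\mathcal E(\mathcal C,\eps)\ge\AW_2^2(\mP,\mP')$ for any pair as in that lemma with $\mP\in\mathcal C$.

\emph{The second-order term.} Let $\mP$ be the point mass at the zero path, with all kernels equal to $\delta_0$. It belongs to $\mathcal C_P(T,1)$. Let $\mP'$ have the $1$-Lipschitz kernels $e^{-\eps^2}\delta_{x^{t-1}}+(1-e^{-\eps^2})\delta_1$, with $x^0=0$. Then $\KL(\mP|\mP')=T\eps^2$, and
\[
\AW_2^2(\mP,\mP')=\sum_{t=1}^T(1-e^{-t\eps^2})\gtrsim T\min\{1,T\eps^2\}.
\]

\emph{The first-order term.} Put $b=\eps\wedge\frac12$ and $n=\lfloor\min\{\Lambda_0^2/9,T/4\}\rfloor$. Call a random sign \emph{biased} if it equals $1$ with probability $(1+b)/2$. The relative entropy of a fair sign with respect to a biased one is $-\frac12\log(1-b^2)\le\eps^2$. Under any coupling, the two signs differ with probability at least $b/2$.

If $n=0$, then $\Lambda_0^2\wedge T<9$. Take independent fair signs for $\mP$ and independent biased signs for $\mP'$. Then $\Lambda=1$ and $\AW_2^2(\mP,\mP')\ge2Tb$, which suffices.

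Let $n\ge1$. We use the Gilbert--Varshamov construction. By Hoeffding's inequality, a Hamming ball of radius $3n/8$ contains at most a fraction $e^{-27n/32}\le2^{-n}$ of $\{\pm1\}^{3n}$. Greedy selection therefore gives a map $c:\{\pm1\}^n\to\{\pm1\}^{3n}$ whose values at distinct points differ in at least $3n/8$ coordinates. Distinct sign vectors are at Euclidean distance at least $2$, so each coordinate $c_j$ is $1$-Lipschitz. Extend it to a $1$-Lipschitz function from $\mR^n$ to $[-1,1]$.

Under $\mP$, the path consists of $\lfloor T/(4n)\rfloor$ independent blocks, followed by zeros. Each block consists of $n$ independent fair signs $\xi$, followed by $c(\xi)$. Define $\mP'$ in the same way with biased signs. Then $\KL(\mP|\mP')\le T\eps^2$. For both laws, each kernel is either constant or a point mass at $c_j(\xi)$, so Assumption \ref{A2} holds with $K=1$.

To bound $\Lambda$, we use \eqref{rec}. At a stage with constant kernel, $\|X^t-Y^t\|_2\le\delta_t$. At each of the $3n$ code stages of a block, $\|X^t-Y^t\|_2\le\delta_t+(\sum_s\delta_s^2)^{1/2}$, where $s$ runs over the sign stages of that block. Hence $\Lambda\le1+\sqrt{3n}\le3\sqrt n\le\Lambda_0$, and both laws lie in $\mathcal C(T,\Lambda_0)$.

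Under any bicausal coupling, each pair of signs agrees with conditional probability at most $1-b/2$, given the joint past. So all $n$ pairs in a block agree with probability at most $(1-b/2)^n$. If they do not, the two codewords contribute at least $4\cdot3n/8$ to the cost. Therefore
\[
\AW_2^2(\mP,\mP')\ge\frac T{8n}\cdot\frac{3n}2\big(1-(1-b/2)^n\big)\gtrsim T\min\{1,(\Lambda_0^2\wedge T)\eps\},
\]
where we used $n\ge(\Lambda_0^2\wedge T)/18$. Taking the larger of the two lower bounds completes the proof.
\end{proof}

\begin{proof}[Proof of the pointwise claim in Remark \ref{rem:lower}(1)]
Let $m$ and $m'$ be the denoisers of $\mP$ and $\mP'$, so that $e_t(\tau)^2=\lambda(1+\lambda)\mE_\mP|m-m'|^2$. This vanishes at the final zero stages.

At a sign stage, $m=\tanh A$ and $m'=\tanh(A+\operatorname{artanh}b)$, where $A=h_1X^t_\tau/h_2$. Thus $|m-m'|^2\le Cb^2/\cosh A$. The density of $X^t_\tau$ with respect to $\N(0,h_2)$ is $e^{-\lambda/2}\cosh A$. Hence $e_t(\tau)^2\le Cb^2\lambda(1+\lambda)e^{-\lambda/2}\le Cb^2$ for all $\tau$.

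At a code stage, compare $m'$ with the estimator that applies $c_j$ to the signs of the noisy history. This gives
\[
\mE_\mP|m-m'|^2\le\mE_\mP|X^t-m'|^2\le2^T\mE_{\mP'}|X^t-m'|^2\le2^T\cdot4ne^{-\lambda(\tau_0)/2}.
\]
Since $\lambda(\tau)\le\lambda(\tau_0)$, we get $\sup_{\tau\ge\tau_0}e_t(\tau)\to0$ as $\tau_0\to0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{expo}]
The first marginal is Gaussian, the later kernels are $\delta_{Kx^{t-1}}$, and all variances are at most one. This gives the stated assumptions and $M\le3$.

Put $v=K^{-2(T-1)}$ and $s=e^{2\tau_0}-1\ge\tau_0$. Let $(X,H')$ be a bicausal coupling of $\mP$ and $\mP^{\tau_0}$. The conditional law of $H'^T$ given $(X^1,H'^1)$ depends only on $H'^1$, while $X^T$ is a function of $X^1$. By Gaussian conditioning,
\[
\mE|X^T-H'^T|^2\ge\mE\Var(H^T|H^1)\ge e^{-2\tau_0}\frac{s}{v+s}\ge\frac1{2e}\min\{1,\tau_0/v\}.\qedhere
\]
\end{proof}

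\begin{thebibliography}{99}
\bibitem[Acciaio et al.(2025)]{AHP} Acciaio B, Hou S, Pammer G (2025) Estimating causal distances with non-causal ones. arXiv:2506.22421.
\bibitem[Aghapour et al.(2025)]{ABY} Aghapour A, Bayraktar E, Yuan F (2025) Dynamic data generation and dynamic portfolio selection: an application of a score-based diffusion model. arXiv:2507.09916.
\bibitem[Backhoff et al.(2017)]{BBLZ} Backhoff J, Beiglb\"ock M, Lin Y, Zalashko A (2017) Causal transport in discrete time and applications. \emph{SIAM J. Optim.} 27(4):2528--2562.
\bibitem[Beiglb\"ock and Zona(2025)]{BZ} Beiglb\"ock M, Zona M (2025) Pinsker's inequality for adapted total variation. arXiv:2506.22106.
\bibitem[Benton et al.(2024)]{Benton} Benton J, De Bortoli V, Doucet A, Deligiannidis G (2024) Nearly $d$-linear convergence bounds for diffusion models via stochastic localization. \emph{ICLR}.
\bibitem[Blanchet et al.(2024)]{BLPW} Blanchet J, Larsson M, Park J, Wiesel J (2024) Bounding adapted Wasserstein metrics. arXiv:2407.21492.
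\bibitem[Cao et al.(2026)]{Cao} Cao H, Chen M, Han Y, Xu R (2026) Diffusion models for adaptive sequential data generation. arXiv:2606.06007.
\bibitem[Cattiaux and Guillin(2003)]{CG} Cattiaux P, Guillin A (2003) A criterion for Talagrand's quadratic transportation cost inequality. arXiv:math/0312081.
\bibitem[Chen et al.(2023)]{Chen} Chen S, Chewi S, Li J, Li Y, Salim A, Zhang AR (2023) Sampling is as easy as learning the score: theory for diffusion models with minimal data assumptions. \emph{ICLR}.
\bibitem[Djellout et al.(2004)]{DGW} Djellout H, Guillin A, Wu L (2004) Transportation cost-information inequalities and applications to random dynamical systems and diffusions. \emph{Ann. Probab.} 32(3B):2702--2732.
\bibitem[Eckstein and Pammer(2024)]{EP} Eckstein S, Pammer G (2024) Computational methods for adapted optimal transport. \emph{Ann. Appl. Probab.} 34(1A):675--713.
\bibitem[Foster et al.(2024)]{Foster} Foster DJ, Han Y, Qian J, Rakhlin A (2024) Online estimation via offline estimation: an information-theoretic framework. \emph{NeurIPS}.
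\bibitem[Haussmann and Pardoux(1986)]{HP} Haussmann UG, Pardoux E (1986) Time reversal of diffusions. \emph{Ann. Probab.} 14(4):1188--1205.
\bibitem[Huang et al.(2025)]{Huang} Huang X, Han Y, Zou D, Ma Y, Zhang T (2025) Capturing conditional dependence via auto-regressive diffusion models. arXiv:2504.21314.
\bibitem[Jayram(2009)]{Jayram} Jayram TS (2009) Hellinger strikes back: a note on the multi-party information complexity of AND. \emph{APPROX-RANDOM}.
\bibitem[Liu(2020)]{Liu} Liu Y (2020) The Poincar\'e inequality and quadratic transportation-variance inequalities. \emph{Electron. J. Probab.} 25. arXiv:1902.04196.
\bibitem[Park(2026)]{Park} Park J (2026) On a $T_1$ transport inequality for the adapted Wasserstein distance. \emph{Electron. Commun. Probab.} 31. arXiv:2507.19215.
\bibitem[Pflug and Pichler(2012)]{PP} Pflug GC, Pichler A (2012) A distance for multistage stochastic optimization models. \emph{SIAM J. Optim.} 22(1):1--23.
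\bibitem[Ross and Bagnell(2010)]{RB} Ross S, Bagnell JA (2010) Efficient reductions for imitation learning. \emph{AISTATS}.
\bibitem[Villani(2009)]{Villani} Villani C (2009) \emph{Optimal Transport: Old and New}. Springer.
\bibitem[Wang(2026)]{Wang} Wang X (2026) Limit distributions and bootstrap for smooth adapted Wasserstein distances. arXiv:2611.28468.
\bibitem[Zhou(2026)]{Zhou} Zhou Y (2026) Small score and velocity estimation errors do not guarantee Wasserstein convergence in diffusion and flow matching. arXiv:2607.08757.
\end{thebibliography}

\end{document}
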